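# The number of stability sets in the separation of two convex polyhedral sets with column parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two convex polyhedral sets in $\mathbb R^n$ are given by $N$ inequalities in total, and one column of the constraint matrix consists of free parameters. Hladík divided the parameter values for which the sets are separable into finitely many stability sets. We study the largest possible number $S(N,n)$ of full-dimensional stability sets. Let $U$ be the largest number of vertices of an $(N-n)$-dimensional polytope with $N+1$ facets. When both $n$ and $N-n$ tend to infinity, a construction and a matching upper bound give

$$S(N,n)=(2+o(1))\binom{U}{N-n}\exp\big(-(1+o(1))\,Ne^{-n-1}\big).$$

In this range, the bound obtained by combining the theorems of Schläfli and McMullen is therefore asymptotically attained if and only if $n-\ln N\to\infty$. We also show that $S(N,n)=N^{nN}e^{O(N)}$ for fixed $n\ge2$, and that the maximum over $n$ is $2^{(0.456\ldots+o(1))N^2}$.

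**Keywords:** *separating hyperplane, parameters, stability set, upper bound theorem, hyperplane section.*

## 1 Introduction

Two convex sets in $\mathbb R^n$ are *strongly separable* if both have dimension $n$ and they lie in opposite closed half-spaces of some hyperplane. Hladík [8] studied this property for

$$M_1(\delta)=\{(x,x_n)\in\mathbb R^n\mid Ax+\delta x_n\le b\},\qquad M_2(\mu)=\{(x,x_n)\in\mathbb R^n\mid Cx+\mu x_n\le d\}.$$

The *data* $A\in\mathbb R^{m\times(n-1)}$, $C\in\mathbb R^{l\times(n-1)}$, $b$, $d$ are fixed, and $\delta\in\mathbb R^m$, $\mu\in\mathbb R^l$ are parameters. The pairs $(\delta,\mu)$ that give strongly separable sets form the *solution set*. We write

$$N=m+l,\qquad k=n+1,\qquad r=N-n,\qquad f=N+1=r+k,$$

and assume $n\ge2$, $r\ge1$. Put

$$M=\begin{pmatrix}A^T&C^T&0\\ b^T&d^T&1\\ \mathbf 1^T&\mathbf 1^T&0\end{pmatrix},\qquad z=\begin{pmatrix}0\\0\\1\end{pmatrix},\qquad \mathcal Q=\{y\in\mathbb R^f\mid My=z,\ y\ge0\}. \tag{1}$$

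As in [8], we assume that $M$ has full row rank $k$. We identify $(\delta,\mu)$ with $q=(\delta,\mu,0)\in\mathbb R^f$. The separating hyperplanes are described in [8] by means of the section

$$\mathcal Q(q)=\{y\in\mathcal Q\mid q^Ty=0\}.$$

**Definition 1** ([8, Remark 2]). Let $q^0$ belong to the solution set, and let $\mathcal Q(q^0)$ have at least one feasible basis. For each feasible basis $B$, let $y^0$ be the basic solution, and let $h$ be the vector that vanishes outside $B$ and satisfies $Mh=0$, $(q^0)^Th=1$. The *stability set* of $q^0$ consists of the $q$ in the solution set that satisfy

$$(q^Th)\,y^0-(q^Ty^0)\,h\ge0 \tag{2}$$

for all these bases. We denote by $S(N,n)$ the maximum, over all data with $m+l=N$, of the number of stability sets with nonempty interior.

Up to closure, (2) says that $B$ stays feasible and its determinant keeps its sign. Hladík notes that there are finitely many stability sets and lists them by computer for $N\le8$, finding up to 968. We determine how long such a list can be. Define

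$$U_k(r)=\binom{\lfloor r/2\rfloor+k}{k}+\binom{\lceil r/2\rceil-1+k}{k},\qquad U=U_k(r),\qquad \lambda=Ne^{-n-1}.$$

**Theorem 1.** *If $n\to\infty$ and $r\to\infty$, at arbitrary relative rates, then*

$$S(N,n)=(2+o(1))\binom Ur e^{-(1+o(1))\lambda}.$$

*The lower bound is attained by data with $|m-l|\le1$.*

The problem amounts to counting the ways in which a hyperplane can split the vertices of an $r$-dimensional polytope with $f$ facets. The closest earlier work concerns the cube, where the splittings are the threshold functions. Zuev [14] proved that there are $2^{(1+o(1))r^2}$ of them, and Kahn, Komlós and Szemerédi [9] sharpened the error term. Xie recently proved that their number is asymptotic to $2\binom{2^r-1}{r}$; see Anthony [1, Section 1.2], who treats polynomial threshold functions. In terms of the number of facets, the cube has $2^{(1/4+o(1))f^2}$ splittings. We replace $1/4$ by the optimal constant $0.456\ldots$. For general polytopes, upper bounds on the number of combinatorial types of sections are given in [5].

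Our lower bound follows Zuev in counting subspaces spanned by vertices. For generic data this becomes a question about Hall's marriage condition. As in the matching theorem of Erdős and Rényi [7], the main obstruction is an uncovered element, and it produces the factor $e^{-\lambda}$.

We write $[f]=\{1,\dots,f\}$ and $\operatorname{supp}v=\{i\mid v_i\ne0\}$. A vector *meets* a set $T\subseteq[f]$ if its support intersects $T$, and *avoids* $T$ otherwise. For a polytope $\mathcal Q$, let $c(\mathcal Q)$ be the number of sign vectors without zeros that affine functions induce on its vertices.

## 2 Some known results

**Theorem 2** ([8, Section 3]). *If each of the systems $Ax<b$ and $Cx<d$ is solvable, then the solution set is $\{q\mid\mathcal Q(q)\ne\emptyset\}$.*

**Theorem 3** (McMullen [10]). *An $r$-dimensional polytope with at most $r+k$ facets has at most $U_k(r)$ vertices.*

The next theorem combines Zaslavsky's formula [13] with the broken circuit theorem; see [12, Lectures 2–4].

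**Theorem 4.** *Let $\mathcal Q$ be a nonempty polytope whose affine hull does not contain the origin.*

*(a) The linear subspaces $X$ spanned by sets of vertices carry positive integers $w(X)$, the absolute values of the Möbius function, such that $\sum_Xw(X)=c(\mathcal Q)$ and $\sum_X(-1)^{\dim X}w(X)=0$.*

*(b) Order the vertices. Call a linearly independent set of vertices admissible if it omits the first vertex of $\mathcal Q$ and each of its nonempty subsets contains the first vertex lying in the span of that subset. There are exactly $c(\mathcal Q)/2$ admissible sets, including the empty one.*

If $\mathcal Q$ has dimension $r$ and $V$ vertices, then admissible sets have at most $r$ elements. This gives Schläfli's bound

$$c(\mathcal Q)\le2\sum_{j=0}^r\binom{V-1}{j}. \tag{3}$$

We also use *Harris's inequality* (see [2, Chapter 6]). For independent 0–1 variables, increasing events are nonnegatively correlated, and an increasing event is nonpositively correlated with a decreasing one.

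## 3 Stability sets and vertices

Every affine function on the polytope (1) has the form $q^Ty$ with $q=(\delta,\mu,0)$. Indeed, the last two equations of (1) express $y_f$ and the constant $1$ linearly in $y_1,\dots,y_N$.

**Assertion 1.** *If $\mathcal Q\ne\emptyset$, there are at most $c(\mathcal Q)-2$ stability sets with nonempty interior. Equality holds under the assumption of Theorem 2.*

*Proof.* Consider such a stability set and a basis $B$ from Definition 1. The line $y^0+\mathbb Rh$ intersects $\mathcal Q$ in a vertex or an edge. The nonnegative vectors in the span of $y^0,h$ are the nonnegative multiples of the points of this face.

If the face is a vertex $v$, then (2) forces $q^Tv=0$, and the interior is empty. So the face is an edge $[v,w]$, say with $(q^0)^Tv<(q^0)^Tw$. The left side of (2) is then a positive multiple of $(q^Tw)v-(q^Tv)w$, and (2) becomes

$$q^Tv\le0\le q^Tw. \tag{4}$$

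Every edge on which $q^0$ is nonconstant and has a zero arises in this way, by extending its support to a basis. Call these the *cut edges*, and let $K$ be the cone defined by their inequalities (4).

Suppose that $q^0$ vanishes at a vertex $v$. Since $K$ has interior points, $v$ cannot have both an increasing and a decreasing edge. Hence $v$ minimizes or maximizes $q^0$ on $\mathcal Q$. Adding a small constant of suitable sign to this function preserves the cut edges and their orientations. In describing $K$ we may therefore assume that $q^0$ vanishes at no vertex and takes both signs.

Let $q$ satisfy all inequalities (4) strictly. The vertices with $q^Tv\le0$ induce a connected subgraph of the graph of $\mathcal Q$. This subgraph contains the negative end of a cut edge but no whole cut edge, so $q^0$ is negative on all of it. The same argument applies to the vertices with $q^Tv\ge0$. Thus $q$ and $q^0$ have the same sign vector, and $K$ is the closure of the set of parameters with this sign vector.

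There are $c(\mathcal Q)-2$ nonconstant sign vectors. Under the assumption of Theorem 2, all the corresponding cones lie in the solution set. □

Consider now any nonempty bounded set $\{y\in\mathbb R^f\mid My=z,\ y\ge0\}$ with $M$ of full row rank $k$ and $z\ne0$. We call it *nondegenerate* if every vertex has exactly $k$ positive coordinates. It is then a simple $r$-dimensional polytope, and its linear span $L$ has dimension $r+1$. The $r$ coordinates vanishing at a vertex are linearly independent functions on $L$.

**Remark 1.** For upper bounds on $c(\mathcal Q)$ we may assume nondegeneracy. Replacing $z$ by $z+M(\varepsilon,\varepsilon^2,\dots,\varepsilon^f)^T$ gives a nondegenerate polytope $\mathcal Q_\varepsilon$ for small $\varepsilon>0$. Each vertex $v$ of $\mathcal Q$ is a limit of vertices of $\mathcal Q_\varepsilon$: take optimal bases for an objective minimized on $\mathcal Q$ only at $v$. Hence $c(\mathcal Q)\le c(\mathcal Q_\varepsilon)$.

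**Lemma 1.** *Let $\mathcal Q$ be nondegenerate.*

*(a) For $a=1,2$, at most $(2k/r)^aU$ vertices have $a$ prescribed elements in their support.*

*(b) For $1\le t\le r-1$, at most $\rho_tU$ vertices avoid a prescribed set of $t$ elements, where*

$$\rho_t=\frac{U_k(r-t)}{U_k(r)}\le\exp\Big(-\sum_{i=r-t+1}^r\frac{k}{i+2k}\Big). \tag{5}$$

*Proof.* (a) Consider the cone in $L$ defined by $y_i\ge0$ for the other $f-a$ indices. If $v$ is one of the vertices in question, the lineality space of this cone lies in $\mathbb Rv$. Since $a<k$, the cone does not contain $-v$. So it is pointed, and $v$ spans an extreme ray. By Theorem 3 there are at most $U_{k-a}(r)$ such rays. The identity $\binom{s+k-1}{k-1}=\frac{k}{s+k}\binom{s+k}{k}$, applied with $s\ge r/2-1$, gives $U_{k-a}(r)\le(2k/r)^aU$.

(b) These vertices, if there are any, form a face of dimension $r-t$ with at most $f-t$ facets. Apply Theorem 3. Inequality (5) follows from

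$$\frac{U_k(i-1)}{U_k(i)}=\begin{cases}1-\dfrac{k}{i+k}&\text{for even } i,\\[2mm] 1-\dfrac{k}{i+2k-1}&\text{for odd } i.\end{cases} \tag{6}$$

□

## 4 The construction

Take the inequalities

$$(-1)^{f-i}\big(x_1+ix_2+\dots+i^{n-2}x_{n-1}-i^{n-1}\big)+q_ix_n\le0,\qquad i=1,\dots,N. \tag{7}$$

Those with odd $i$ define $M_1(\delta)$, and those with even $i$ define $M_2(\mu)$. We index the coordinates of $\mathcal Q$ by $i$, keeping $y_f$ last. The assumption of Theorem 2 holds, because all coefficients of $x_1$ within one system have the same sign.

Let $G$ consist of the first $n$ rows of $M$. Its columns are $(-1)^{f-i}(1,i,\dots,i^{n-1})^T$ for $i\le N$, followed by $(0,\dots,0,1)^T$. When the factors $(-1)^{f-i}$ are removed, all maximal minors are positive Vandermonde determinants. Hence any $n$ columns of $G$ are independent, and the columns $i_1<\dots<i_k$ have a positive dependence exactly when their indices alternate in parity. These index sets are the supports of the vertices of $\mathcal Q$. In particular, $\mathcal Q$ is nonempty, $M$ has rank $k$, and $\mathcal Q$ is nondegenerate.

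For $0\le i\le r$, the number of supports with largest element $k+i$ is

$$n_i=\binom{\lfloor i/2\rfloor+n}{n}.$$

Indeed, their $n$ gaps have the form $1+2s_j$ with $s_j\ge0$ and $\sum s_j\le i/2$. Summing over $i$ shows that $\mathcal Q$ has exactly $U$ vertices. This is the usual Gale description of a dual cyclic polytope.

A classical recursion for threshold functions (see [11]) already gives an explicit bound.

**Theorem 5.** *The data (7) have at least $2\prod_{i=1}^r(1+n_i)-2$ stability sets with nonempty interior. For fixed $n\ge2$ we have $S(N,n)=N^{nN}e^{O(N)}$, with the implied constant depending on $n$.*

*Proof.* Choose the $f$ coefficients of a linear function successively. The vertex with support $\{1,\dots,k\}$ can receive either sign. As the coefficient of $y_{k+i}$ runs through $\mathbb R$, each of the $n_i$ new vertices changes sign once, and the earlier vertices keep their signs. Distinct vertices are not proportional, so a small change of the earlier coefficients makes these $n_i$ crossing points distinct. Every sign vector thus has at least $n_i+1$ extensions. Assertion 1 gives the first claim.

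For fixed $n$, the product is at least $(r!)^n(2^nn!)^{-r}$. On the other hand, Remark 1, Theorem 3 and (3) give $S(N,n)\le2(eU/r)^r$, and $U=O(N^{n+1})$. □

**Example 1.** Let $n=2$. For $N=4$ the data are $A=(1,1)^T$, $b=(1,3)^T$, $C=(-1,-1)^T$, $d=(-2,-4)^T$. The polytope $\mathcal Q$ is a pentagon, and there are 20 stability sets, the maximum allowed by (3). For $N=8$, Theorem 5 gives at least 34 494 stability sets.

To reach the bound of Theorem 1 we perturb the data. Small perturbations preserve the assumption of Theorem 2 and the signs of the maximal minors of $G$, and hence all supports of vertices.

The next lemma is known. It belongs to Athanasiadis's description of generic discriminantal arrangements [3], and it also appears in coding theory [6]. We include the short proof.

**Lemma 2.** *For almost every small perturbation of (7), any $r+1$ vertices whose supports $S_0,\dots,S_r$ satisfy*

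$$\Big|\bigcup_{i\in I}S_i\Big|\ge n+|I|\quad\text{for all nonempty } I\subseteq\{0,\dots,r\} \tag{8}$$

*are linearly independent.*

*Proof.* By Cramer's rule, the vertex with support $S_i$ is proportional to a vector $w_i(G)$ of signed minors of $G$. Their independence is the nonvanishing of a polynomial in the data, and there are finitely many families of supports. So it suffices to find one matrix $G$ with last column $(0,\dots,0,1)^T$ for which the $w_i(G)$ are independent.

Let $W$ be an $(r+1)\times f$ matrix whose $i$-th row has support $S_i$ and whose nonzero entries are algebraically independent. Any set of $r+1$ columns omits only $n$ columns. By (8) and Hall's theorem, every maximal minor of $W$ is therefore nonzero.

Let $G$ be an $n\times f$ matrix whose kernel is the row space of $W$. No nonzero vector in this space has $r+1$ zeros, so any $n$ columns of $G$ are independent. Row operations bring the last column to the required form. Now $w_i(G)$ is a nonzero multiple of the $i$-th row of $W$. □

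**Definition 2.** A sequence of vertices $v_1,\dots,v_r$ is *good* if

$$\Big|\bigcup_{i\in I}\operatorname{supp}v_i\Big|\ge k+|I|\qquad\text{whenever } |I|\ge2.$$

Let $g$ be the probability that $r$ independent uniformly chosen vertices of the constructed polytope form a good sequence.

**Assertion 2.** *For $r\ge2$ we have $S(N,n)\ge2g\binom Ur$.*

*Proof.* Perturb the data as in Lemma 2. A good sequence has distinct terms, and together with any other vertex it satisfies (8). It therefore spans an $r$-dimensional subspace containing no other vertex. This gives at least $gU^r/r!\ge g\binom Ur$ distinct subspaces of dimension $r$.

By Theorem 4(a), $c(\mathcal Q)/2$ is at least the number of spanned subspaces whose dimension has the parity of $r$. There is also one of dimension $r-2$, so $c(\mathcal Q)\ge2g\binom Ur+2$. Apply Assertion 1. □

## 5 The lower bound

In Sections 5 and 6 we let $\min(n,r)\to\infty$ and assume that both numbers are large. Put $\kappa=kr/(r+2k)$. By (5), $\rho_t\le e^{-\kappa t/r}$.

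A set $I$ of size $j$ violates Definition 2 exactly when its vertices avoid a common set $T$ of size $r-j+1$. Such a $T$ lies among the $r$ zeros of the first of these vertices. Hence the expected number $E_j$ of violating sets of size $j$ satisfies

$$E_j\le\binom rj\binom r{j-1}\rho_{r-j+1}^{\,j-1}\qquad(2\le j\le r). \tag{9}$$

**Lemma 3.** *If $k\ge24\ln r$, then $g=1-o(1)$ and $\lambda=o(1)$.*

*Proof.* We have $\kappa\ge\min(k,r)/3\ge8\ln r$. With $u=\min(j-1,r-j+1)$, inequality (9) gives $E_j\le r^{2u+1}e^{-\kappa u/2}\le r^{-u}$. Hence $1-g\le2/(r-1)$. Moreover, $\lambda\le(r+k)e^{-k}\to0$. □

For the rest of this section let $k<24\ln r$. Then every fixed power of $k$ is $o(r)$, $f\le2r$, and $\kappa=k-o(1)$. Good sequences may now be exponentially rare, so a union bound no longer suffices. We use an induction modelled on the proof of the Lovász local lemma [2, Chapter 5].

A sequence of vertices *serves* $J\subseteq[f]$ if every $T\subseteq J$ with $|T|\le r/2$ is met by at least $|T|$ of its terms. Appending terms preserves this property. If some terms are deleted and $Y$ is the union of their supports, the remaining terms still serve $J\setminus Y$. Let $\varphi(J)$ be the probability that $r$ independent uniform vertices serve $J$.

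**Lemma 4.** *There is $\beta=(1+o(1))e^{-k}$ such that $\varphi(J\cup\{i\})\ge(1-\beta)\varphi(J)$ for all $J\subseteq[f]$ and $i\notin J$.*

*Proof.* Put

$$\omega=(1-4/k)^{-1}(1-2e^{-k})^{-2k^3},\qquad \beta=\omega e^{-\kappa}\sum_{s\ge0}\big(120k^2\omega e^{-\kappa/2}\big)^s.$$

Then $\omega=1+o(1)$ and $\beta=(1+o(1))e^{-k}\le2e^{-k}$. We use induction on $|J|$. The induction hypothesis gives

$$\varphi(J\setminus Y)\le(1-\beta)^{-|Y|}\varphi(J)\qquad\text{for all } Y\subseteq[f]. \tag{10}$$

We first bound the effect of conditioning. Let $|T|=t\ge1$ and $|Y|\le kt$, and suppose that some vertex avoids $T$. Let $\sigma$ be the probability that $r$ independent vertices, uniform among those avoiding $T$, serve $J\setminus Y$. We claim that

$$\sigma\le\omega^t\varphi(J). \tag{11}$$

If $k^2t\ge r$, then (10) gives $\sigma\le1=\varphi(\emptyset)\le(1-\beta)^{-f}\varphi(J)$. This suffices because $f\le2k^2t$.

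If $k^2t<r$, draw $r+k^2t$ uniform vertices. By Lemma 1(a), the expected number meeting $T$ is at most $4kt$. By Markov's inequality, at least $r$ of them avoid $T$ with probability at least $1-4/k$. Given which terms avoid $T$, those terms are independent and uniform among the vertices avoiding $T$. So the whole sequence serves $J\setminus Y$ with probability at least $(1-4/k)\sigma$. On the other hand, condition on its last $k^2t$ terms and delete them. By (10), the same probability is at most $(1-\beta)^{-kt-k^3t}\varphi(J)$. This proves (11).

Now suppose that $v_1,\dots,v_r$ serve $J$ but not $J\cup\{i\}$. Take an inclusion-minimal violating set $T\subseteq J\cup\{i\}$, of size $t\le r/2$. It contains $i$. By minimality, exactly $t-1$ terms meet $T$, and each of their supports contains at least two elements of $T$. If $Y$ is the union of these supports, the other $r-t+1$ terms avoid $T$ and serve $J\setminus Y$.

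By Lemma 1(a), a random support contains two elements of $T$ with probability at most $2k^2t^2/r^2$. Summing over $T$ and over the positions of the $t-1$ terms, and using (11), we obtain

$$\varphi(J)-\varphi(J\cup\{i\})\le\varphi(J)\sum_{1\le t\le r/2}\binom{f-1}{t-1}\binom r{t-1}\Big(\frac{2k^2t^2}{r^2}\Big)^{t-1}\rho_t^{\,r-t+1}\omega^t.$$

The product of the first three factors of a summand is at most $(16e^2k^2)^{t-1}\le(120k^2)^{t-1}$. Also,

$$t(r-t+1)=r+(t-1)(r-t)\ge r+(t-1)r/2,$$

so $\rho_t^{\,r-t+1}\le e^{-\kappa}e^{-\kappa(t-1)/2}$. The sum is therefore at most $\beta$. □

**Lemma 5.** *If $k<24\ln r$, then $g\ge(1-o(1))e^{-(1+o(1))\lambda}$.*

*Proof.* By Lemma 4,

$$\varphi([f])\ge(1-\beta)^f=e^{-(1+o(1))\lambda}.$$

Suppose that a sequence serves $[f]$ but a set $I$ of size $j$ violates Definition 2. Then some set of $r-j+1$ coordinates is met by at most $r-j$ terms, which forces $j<r/2+1$. Given the terms indexed by $I$, the probability of serving $[f]$ is at most $(1-\beta)^{-kj}\varphi([f])\le2^j\varphi([f])$, by (10). Hence

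$$g\ge\varphi([f])\Big(1-\sum_{2\le j<r/2+1}2^jE_j\Big).$$

Put $x=(j+2k)/r\le0.6$. Comparing the sum in (5) with an integral gives $\rho_{r-j+1}\le x^k$. Both binomial coefficients in (9) are at most $(er/j)^j$. Since $r/j\le(k+1)/x$ and $j-1\ge j/2$, we get

$$2^jE_j\le\big(2e^2(k+1)^2\,0.6^{\,k/2-2}\big)^j.$$

The sum of these bounds is $o(1)$. □

Assertion 2 and Lemmas 3 and 5 prove the lower bound in Theorem 1.

## 6 The upper bound

By Assertion 1 and Remark 1, it suffices to bound $c(\mathcal Q)-2$ for an arbitrary nondegenerate $\mathcal Q$. Note that $U\ge\binom{\lfloor r/2\rfloor+4}{4}\ge r^4/384$. Hence (3) gives $c(\mathcal Q)\le(2+o(1))\binom Ur$. This settles the case $k\ge24\ln r$, in which $\lambda=o(1)$. From now on let $k<24\ln r$.

Add dummy elements with empty support to the vertex set until it has $U$ elements. Let $D_i$ be the number of supports containing $i$, and $D_{ij}$ the number containing both $i$ and $j\ne i$. *Choose* each element independently with probability $p=(1+k^{-2})r/U$. By Lemma 1(a),

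$$pD_i\le3k,\qquad pD_{ij}=o(1). \tag{12}$$

In addition, *mark* the coordinates independently. A coordinate is *covered* if it is marked or lies in the support of a chosen vertex. We give coordinate $i$ the marking probability that leaves it uncovered with probability

$$\pi_i=\min\{k^{-3},\ (1-1/k)(1-p)^{D_i}\}.$$

Every marking probability is at least $1/k$. The proof of the next lemma adapts the method of Boppana and Spencer [4].

**Lemma 6.** *All coordinates are covered with probability at most $e^{-(1-o(1))\lambda}$.*

*Proof.* Write $(1-p)^{D_i}=e^{-x_i}$. Since $\sum D_i\le kU$, we have $\sum x_i\le f(k+o(1))$. By convexity, $e^{-x_i}\ge e^{-k}(1+k-x_i)$, and the right side is at most $k^{-3}$. Therefore

$$\sum_i\pi_i\ge(1-1/k)\,e^{-k}\sum_i(1+k-x_i)\ge(1-o(1))\lambda. \tag{13}$$

Let $\mathcal C_J$ be the event that all coordinates in $J$ are covered, and fix $i\notin J$. Let $\mathcal C_J'$ be the event that $J$ is covered even when the vertices with $v_i>0$ are ignored. This event is independent of whether $i$ is covered, so

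$$P(\mathcal C_J)-P(\mathcal C_{J\cup\{i\}})=\pi_iP(\mathcal C_J'). \tag{14}$$

If $\mathcal C_J$ holds and $\mathcal C_J'$ fails, then there are $j\in J$ and a vertex $v$ with $v_i,v_j>0$ such that:

1. $v$ is chosen;
2. $j$ is unmarked and lies in the support of no chosen vertex avoiding $\{i\}$;
3. $\mathcal C_{J\setminus\operatorname{supp}v}$ holds.

The first event has probability $p$, and the other two do not depend on whether $v$ is chosen. The second is decreasing and has probability $\pi_j(1-p)^{-D_{ij}}\le2k^{-3}$. The third is increasing, and by Harris's inequality its probability is at most $(1-k^{-3})^{-k}P(\mathcal C_J)\le2P(\mathcal C_J)$.

There are at most $kD_i$ pairs $(j,v)$. Harris's inequality for the second and third events, together with (12), gives

$$P(\mathcal C_J)-P(\mathcal C_J')\le kD_i\cdot p\cdot2k^{-3}\cdot2P(\mathcal C_J)\le\frac{12}{k}P(\mathcal C_J).$$

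By (14), $P(\mathcal C_{J\cup\{i\}})\le\big(1-(1-12/k)\pi_i\big)P(\mathcal C_J)$. Add the coordinates one at a time and apply (13). □

*Proof of the upper bound in Theorem 1.* Let $\psi(j)$ be the probability that all coordinates are covered, given that exactly $j$ elements are chosen. It is nondecreasing in $j$. By Chebyshev's inequality, fewer than $r$ elements are chosen with probability at most $2k^4/r=o(1)$. Lemma 6 thus gives

$$\psi(r)\le(1+o(1))\,e^{-(1-o(1))\lambda}. \tag{15}$$

Let $a_j$ be the number of linearly independent sets of $j$ vertices, where $1\le j\le r-1$. The supports of such a set miss at most $r+1-j$ coordinates, because the missed coordinates are independent on $L$. All of them are marked with probability at least $k^{-(r+1-j)}$. Consequently,

$$a_j\le k^{r+1-j}\binom Uj\psi(r).$$

Now consider the admissible sets of size $r$ in Theorem 4(b). At most $\binom Ur\psi(r)$ of them have supports covering $[f]$. If such a set misses coordinate $i$, it spans $L\cap\{y_i=0\}$ and must contain the first vertex of that subspace. So at most $fa_{r-1}$ admissible sets of size $r$ miss a coordinate. Altogether,

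$$\frac{c(\mathcal Q)-2}{2}\le\binom Ur\psi(r)+(f+1)\sum_{j=1}^{r-1}a_j\le\binom Ur\psi(r)\Big(1+(f+1)\sum_{s\ge1}k^{s+1}\Big(\frac{r}{U-r}\Big)^s\Big).$$

The last factor is $1+O(k^2r^2/U)=1+o(1)$. Together with (15), this completes the proof. □

## 7 Special cases

### 7.1 The threshold

Theorem 1 immediately gives the following.

**Corollary 1.** *Let $n\to\infty$ and $r\to\infty$. Then $S(N,n)\sim2\binom Ur$ if and only if $n-\ln N\to\infty$. If $n-\ln N\to\tau\in\mathbb R$, then*

$$\frac{S(N,n)}{2\binom Ur}\to\exp(-e^{-\tau-1}).$$

### 7.2 A fixed difference $N-n$

**Assertion 3.** *Let $r\ge2$ be fixed and $n\to\infty$. The ratio $S(N,n)/\big(2\binom Ur\big)$ tends to $1$ for even $r$. For odd $r$ it lies between $1-r2^{1-r}-o(1)$ and $1+o(1)$.*

*Proof.* The upper bounds follow from (3). By (6), $\rho_t\to0$ unless $t=1$ and $r$ is odd, in which case $\rho_1\to1/2$. Inequality (9) holds for all $r\ge2$, so Assertion 2 and $g\ge1-\sum_jE_j$ give the lower bounds. □

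### 7.3 The worst dimension

Let $H$ be the binary entropy function, and put

$$\gamma=\max_{0<\alpha<1}\ \alpha\Big(1-\frac\alpha2\Big)H\Big(\frac{\alpha}{2-\alpha}\Big)=0.456\ldots$$

The maximum is attained near $\alpha=0.73$.

**Corollary 2.** *We have $\max_nS(N,n)=2^{(\gamma+o(1))N^2}$. Likewise, the largest number of combinatorial types of hyperplane sections of a single polytope with $f$ facets is $2^{(\gamma+o(1))f^2}$.*

*Proof.* With $\alpha=r/N$, Stirling's formula gives, uniformly in $r$,

$$\log_2U=N\Big(1-\frac\alpha2\Big)H\Big(\frac\alpha{2-\alpha}\Big)+O(\log N).$$

The first statement follows from (3) and from Theorem 1 applied at the maximizing $\alpha$.

The nonconstant sign vectors of the constructed polytope give $(c(\mathcal Q)-2)/2$ distinct families of cut edges. Label each facet of a section by the coordinate vanishing on it. The labelled combinatorial type determines the cut edges, and each type has at most $f!$ labellings. This proves the lower bound in the second statement.

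For the upper bound, the type of a section is determined by the signs at the vertices, with zeros allowed (see [5]). Consider an $r$-dimensional polytope with $V$ vertices. Choose an affine basis of the vertices on the hyperplane, of size $j\le r$. Schläfli's bound in the quotient space leaves at most $2(r+1)V^{r-j}$ possibilities for the other signs. So there are at most $2(r+1)^2V^r$ types, and Theorem 3 finishes the proof. □

## 8 Conclusion

The description of stability sets in [8] cannot be turned into a short list in general. Already in the plane the list may have $N^{2N}e^{O(N)}$ entries, and in the worst dimension it has $2^{(\gamma+o(1))N^2}$. When $n$ and $N-n$ both grow, generic dual cyclic polytopes are extremal to the precision of Theorem 1. The logarithmic loss against the Schläfli–McMullen bound is then $(1+o(1))Ne^{-n-1}+o(1)$.

We have not determined the exact exponential factor in Theorem 5 for fixed $n$, nor the constant in Assertion 3 for fixed odd $N-n$.
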